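# Replacing the Error Bound by a Slater Condition in Triple Hierarchical Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a triple hierarchical variational inequality whose lowest level is the intersection Ω of the fixed point set of a continuous pseudocontraction T and the solution set of a monotone Lipschitzian variational inequality. The convergence theorem of Kong, Ceng, Ansari and Pang requires a Hölder error bound and hypotheses on the iterates. We add a normalized residual to their method and prove strong convergence for every solvable problem that satisfies a condition on the directions of the residuals. Their error bound implies this condition. It also holds, with no error bound, whenever Ω has an interior point, and one parameter schedule serves all these problems. No method whose iterates depend continuously on T converges on this class, even in the plane. If the domain is bounded, Ω has an interior point and the regularization path converges with order s, suitably tuned parameters give the rate $n^{-s/(2s+2)}$. For $0<s\le1$, this rate is optimal among deterministic methods in infinite dimension.

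## 1. Introduction and Formulations

Let $\mathcal H$ be a real Hilbert space and $C\subset\mathcal H$ a closed convex set with more than one point. We write $P_X$ and $d(\cdot,X)$ for the projection onto, and the distance to, a closed convex set $X$. Closed balls $B(w,r)$ and interiors are taken in the closed affine hull of $C$. We put $\operatorname{sgn}v=v/\|v\|$ for $v\ne0$, $\operatorname{sgn}0=0$, and
$$\mathrm{VI}(\Phi,X)=\{x\in X:\langle \Phi x,v-x\rangle\ge0\ \text{ for all }v\in X\}.$$
A mapping $T:C\to C$ is a ζ-pseudocontraction, $\zeta\in[0,1]$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\zeta\|(I-T)x-(I-T)y\|^2,\qquad x,y\in C.\tag{1}$$
It is called strict if $\zeta<1$.

Hierarchical fixed point problems were studied by Moudafi and Maingé [2, 3]. Ceng, Ansari and Yao [4] treated a problem with three levels, and Kong, Ceng, Ansari and Pang [1] added a variational inequality to its lowest level. We consider the following extension of Problem II of [1].

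**Problem I.** Let $F:C\to\mathcal H$ be κ-Lipschitzian and η-strongly monotone, $V:C\to\mathcal H$ a ρ-contraction, and $S:C\to\mathcal H$ nonexpansive. Let $A:C\to\mathcal H$ be monotone and $L$-Lipschitzian, and let $T:C\to C$ be a continuous ζ-pseudocontraction. For $\mu>0$ and $0<\gamma\le\mu\eta$, put
$$G=\mu F-\gamma S,\qquad Q=\mu F-\gamma V,$$
$$\Gamma=\mathrm{VI}(A,C),\qquad\Omega=\operatorname{Fix}(T)\cap\Gamma,\qquad\Xi=\mathrm{VI}(G,\Omega).$$
Assuming $\Xi\ne\emptyset$, find the unique point $x^*\in\mathrm{VI}(Q,\Xi)$.

In [1], $\zeta<1$, $\mu<2\eta/\kappa^2$ and $\gamma\le1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$; the last number is at most $\mu\eta$. Our range allows $G$ to be any monotone Lipschitzian mapping: take $F=I+G$, $S=I$ and $\mu=\gamma=\eta=1$.

**Algorithm I.** Fix $\nu\in(0,1/L)$, $\lambda_n,\varepsilon_n>0$ and $\delta_n\in(0,1]$. Let $\beta_n,\gamma_n,\sigma_n\ge0$ satisfy
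$$\beta_n+\gamma_n+\sigma_n=1,\qquad(\gamma_n+\sigma_n)\zeta\le\gamma_n,\qquad\beta:=\inf_n\beta_n>0.$$
Starting from $x_0\in C$, compute
$$\begin{aligned}
y_n&=P_C(x_n-\nu Ax_n),\qquad t_n=P_C(x_n-\nu Ay_n),\\
z_n&=\beta_nx_n+\gamma_nt_n+\sigma_nTt_n,\\
e_n&=\operatorname{sgn}(x_n-t_n)+\operatorname{sgn}(x_n-Tx_n),\\
x_{n+1}&=P_C\big[\lambda_n\gamma(\delta_nVx_n+(1-\delta_n)Sx_n)+(I-\lambda_n\mu F)z_n-\varepsilon_ne_n\big].
\end{aligned}\tag{2}$$

Without the term $\varepsilon_ne_n$, this is the method of [1], taken with a constant step $\nu$ and without its optional summable regularization of $A$. Theorem 14 of [1] proves convergence of that method when $A$ is inverse strongly monotone, $\{Sx_n\}$ is bounded, $\lambda_n^{1/\theta}=o(\delta_n)$, and, besides further parameter conditions,
$$\|x-Tx\|\ge k\,d(x,\Omega)^\theta\quad(x\in C),\tag{3}$$
$$\|x_{n+1}-x_n\|+\|x_n-z_n\|=o(\lambda_n^2).\tag{4}$$
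Both hypotheses are restrictive. Condition (3) forces $\operatorname{Fix}(T)\subset\Gamma$, so that $A$ is redundant. Under (4), divide the inequality characterizing the last projection by $\lambda_n$ and pass to the limit. This gives $x^*\in\mathrm{VI}(G,C)$, so the lowest level must be inactive.

Growth conditions at the lowest level, coupled with the parameters, are the usual tool in this subject; see Cabot [5] and Attouch and Czarnecki [6], and see [7] for further multilevel schemes. For two levels, recent extragradient methods give gap estimates [8] and, under an Attouch–Czarnecki condition, weak convergence of the iterates [9]. Zhang et al. [10] show that, in general, zero-respecting first-order methods cannot guarantee closeness to the optimal upper-level value.

We improve [1, Theorem 14] as follows.

(a) The error bound (3) is replaced by a weaker condition that ignores the sizes of the residuals (Theorem 6). It holds if $\operatorname{int}\Omega\ne\emptyset$, however small the residuals are outside Ω. It also holds if Γ meets $\operatorname{int}\operatorname{Fix}(T)$ and only $A$ satisfies an error bound.

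(b) Condition (4), the boundedness assumption and the inverse strong monotonicity of $A$ are removed. Under the interior conditions in (a), $T$ need not be strict.

(c) No choice of prescribed parameters achieves (a) for the method of [1]. The same is true of every method that depends continuously on $T$ (Theorem 8).

(d) If $C$ is bounded, $\operatorname{int}\Omega\neq\emptyset$ and the regularization path converges with order $s$, we obtain a rate whose constant does not depend on the sizes of the residuals. Its order is optimal for $s\le1$ (Theorems 9 and 10).

Normalized steps toward a convex set with interior points go back to Polyak [11] and underlie the finitely convergent feasibility methods of [12, 13]. We also use the extragradient step [14], iterative regularization [15] and a standard resisting oracle [16, 17]. Our contribution is to show that such steps remove the error bound from the three-level problem.

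We do not claim convergence for arbitrary Ω. Moreover, (2) uses the direction of a residual however small it is, and is therefore sensitive to absolute errors in $T$. By Theorem 8, such sensitivity is unavoidable.

## 2. Preliminaries

We use two classical facts [18] about a nonempty closed convex set $X$. First, $\mathrm{VI}(\Phi,X)$ is a singleton if $\Phi$ is strongly monotone and Lipschitzian. Second, if $\Phi$ is continuous and monotone, then $x\in X$ belongs to $\mathrm{VI}(\Phi,X)$ if and only if $\langle \Phi v,v-x\rangle\ge0$ for all $v\in X$ (Minty's lemma). In particular Γ, $\operatorname{Fix}(T)=\mathrm{VI}(I-T,C)$, Ω and Ξ are closed and convex.

Put $m=\mu\eta-\gamma\rho>0$ and $G_\delta=(1-\delta)G+\delta Q$. The mapping $G$ is monotone, and $G_\delta$ is $m\delta$-strongly monotone and $(\mu\kappa+\gamma)$-Lipschitzian. For $x\in C$ define
$$Ex=P_C\big(x-\nu AP_C(x-\nu Ax)\big),\qquad e(x)=\operatorname{sgn}(x-Ex)+\operatorname{sgn}(x-Tx),$$
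$$r_A(x)=\|x-P_C(x-\nu Ax)\|,\qquad r_T(x)=\|x-Tx\|.$$
Thus $t_n=Ex_n$ and $e_n=e(x_n)$.

**Lemma 1.** *Let $x\in C$.*

(i) *For $v\in\Gamma$, one has $\|Ex-v\|\le\|x-v\|$ and $\langle\operatorname{sgn}(x-Ex),x-v\rangle\ge\frac{1-\nu L}2r_A(x)$. Moreover, $\operatorname{Fix}(E)=\Gamma$.*

(ii) *For $v\in\operatorname{Fix}(T)$, one has $\langle\operatorname{sgn}(x-Tx),x-v\rangle\ge\frac{1-\zeta}2r_T(x)$.*

(iii) *Let $U$ be $E$ or $T$. If $B(w,r)\subset\operatorname{Fix}(U)$ and $Ux\ne x$, then $\langle\operatorname{sgn}(x-Ux),x-w\rangle\ge r$.*

*Consequently, $\langle e(x),x-v\rangle\ge0$ for all $v\in\Omega$, and*
$$B(w,r)\subset\Omega,\ \ x\notin\Omega\quad\Longrightarrow\quad\langle e(x),x-w\rangle\ge r.\tag{5}$$

*Proof.* Put $y=P_C(x-\nu Ax)$ and $t=Ex$. For $v\in\Gamma$, monotonicity gives $\langle Ay,v-y\rangle\le0$. The projection inequalities for $t$ and $y$ then yield
$$\begin{aligned}\|t-v\|^2&\le\|x-v\|^2-\|x-t\|^2+2\nu\langle Ay,y-t\rangle\\&\le\|x-v\|^2-\|x-y\|^2-\|y-t\|^2+2\nu\langle Ax-Ay,t-y\rangle\le\|x-v\|^2.\end{aligned}$$
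Hence $\langle x-t,x-v\rangle\ge\frac12\|x-t\|^2$. Since $\|t-y\|\le\nu L\|x-y\|$, we have $(1-\nu L)r_A(x)\le\|x-t\|\le2r_A(x)$. This proves (i).

Part (ii) follows by expanding (1). For (iii), apply (i) or (ii) with $v=w+r\operatorname{sgn}(x-Ux)$. ∎

**Lemma 2.** *For $0<\delta\le1$, let $u_\delta$ be the point of $\mathrm{VI}(G_\delta,\Omega)$. Then $\{u_\delta\}$ is bounded and $u_\delta\to x^*$ as $\delta\to0$. Moreover, $\|u_\delta-u_{\delta'}\|\le K|\delta-\delta'|/\delta$ for some constant $K$.*

*Proof.* Since $x^*\in\Xi$, we have $\langle Gu_\delta,u_\delta-x^*\rangle\ge0$. Therefore $\langle Qu_\delta,x^*-u_\delta\rangle\ge0$, and
$$m\|u_\delta-x^*\|^2\le\langle Qx^*,x^*-u_\delta\rangle.\tag{6}$$
This gives boundedness.

For $v\in\Omega$ we have $\langle G_\delta v,v-u_\delta\rangle\ge0$. By Minty's lemma, every weak cluster point of $u_\delta$ as $\delta\to0$ lies in Ξ. The right side of (6) thus has nonpositive upper limit, and $u_\delta\to x^*$.

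Finally, adding the inequalities that define $u=u_\delta$ and $u'=u_{\delta'}$ gives
$$m\delta\|u-u'\|^2\le|\delta-\delta'|\,\|(Q-G)u'\|\,\|u-u'\|.\qquad∎$$

From now on $G_n=G_{\delta_n}$ and $d_n=d(x_n,\Omega)$.

**Lemma 3.** *There is a constant $K_0$, depending only on $\beta$, $\mu\kappa$ and $\gamma$, such that for all $n$ and all $v\in\Omega$,*
$$\begin{aligned}\|x_{n+1}-v\|^2\le{}&\|x_n-v\|^2-2\varepsilon_n\langle e_n,x_n-v\rangle-2\lambda_n\langle G_nx_n,x_n-v\rangle\\&+K_0\big[\varepsilon_n^2+\lambda_n^2(\|x_n-v\|^2+\|G_nv\|^2)\big].\end{aligned}\tag{7}$$

*Proof.* Put $D=\|x_n-v\|$ and $Z=\|x_n-z_n\|$. We first show that
$$\|z_n-v\|^2\le D^2-\beta Z^2.$$
This is clear if $\beta_n=1$. Otherwise put $a=\sigma_n/(\gamma_n+\sigma_n)\le1-\zeta$ and $T_n=(1-a)I+aT$. By (1),
$$\|T_nx-T_ny\|^2\le\|x-y\|^2-a(1-a-\zeta)\|(I-T)x-(I-T)y\|^2.$$
Hence $\|T_nt_n-v\|\le\|t_n-v\|\le D$. As $z_n=\beta_nx_n+(1-\beta_n)T_nt_n$, we get $\|z_n-v\|^2\le D^2-\frac{\beta_n}{1-\beta_n}Z^2$, as required. In particular $Z\le2D$.

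Now $x_{n+1}=P_C(z_n-h_n)$, where
$$h_n=\varepsilon_ne_n+\lambda_nG_nx_n+\lambda_n\mu(Fz_n-Fx_n).$$
It follows that
$$\begin{aligned}\|x_{n+1}-v\|^2\le{}&D^2-\beta Z^2-2\langle\varepsilon_ne_n+\lambda_nG_nx_n,x_n-v\rangle\\&+2Z(\lambda_n\mu\kappa D+\|h_n\|)+\|h_n\|^2.\end{aligned}$$
To finish, use $2ZY-\beta Z^2\le Y^2/\beta$ and
$$\|h_n\|\le2\varepsilon_n+\lambda_n\big(\|G_nv\|+(3\mu\kappa+\gamma)D\big).\qquad∎$$

**Definition 4.** Problem I satisfies *condition* (D) with exponent $\theta\ge0$ if there are $w\in\Omega$ and $k>0$ such that
$$\langle e(x),x-w\rangle\ge k\left(\frac{d(x,\Omega)}{1+\|x-w\|}\right)^{\theta},\qquad x\in C\setminus\Omega.\tag{D}$$

The quotient in (D) is less than 1, so θ may always be increased. The condition is unchanged if the residuals $x-Ex$ and $x-Tx$ are multiplied by arbitrary positive functions.

We say that $f$ is an *error bound of order θ* for a set $X$ if $f(x)\ge k\min\{1,d(x,X)\}^\theta$ on $C$ for some $k>0$.

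**Proposition 5.** *Condition* (D) *holds with exponent $0$ if*

(i) $\operatorname{int}\Omega\ne\emptyset$.

*It holds with exponent $\theta>0$ in each of the following cases:*

(ii) *$\Gamma\cap\operatorname{int}\operatorname{Fix}(T)\ne\emptyset$, and $r_A$ is an error bound of order θ for Γ;*

(iii) *$\operatorname{Fix}(T)\cap\operatorname{int}\Gamma\ne\emptyset$, $\zeta<1$, and $r_T$ is an error bound of order θ for $\operatorname{Fix}(T)$;*

(iv) *$\zeta<1$, and $r_A+r_T$ is an error bound of order θ for Ω. This includes* (3).

*Proof.* Case (i) is (5). Write $\tilde d=d(x,\Omega)/(1+\|x-w\|)$. Case (iv) follows, for any $w\in\Omega$, from Lemma 1(i), (ii) and $\tilde d\le\min\{1,d(x,\Omega)\}$.

In case (ii), let $w\in\Gamma$ and $B(w,r)\subset\operatorname{Fix}(T)$ with $r\le1$. If $Tx\ne x$, Lemma 1 gives $\langle e(x),x-w\rangle\ge r$. Otherwise let $x\in\operatorname{Fix}(T)\setminus\Gamma$, $x'=P_\Gamma x$ and $a=\|x-x'\|$. The point
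$$\frac{r}{r+a}x'+\frac a{r+a}w=\frac r{r+a}x+\frac a{r+a}\Big(w+\frac ra(x'-x)\Big)$$
belongs to both Γ and $\operatorname{Fix}(T)$. Hence $d(x,\Omega)\le a+(a/r)\|x-w\|$, so $\min\{1,a\}\ge r\tilde d$. Lemma 1(i) and the error bound for $r_A$ now give (D).

Case (iii) is proved in the same way, with the two sets exchanged. ∎

## 3. Main Results

We begin with the convergence theorem.

**Theorem 6.** *Let Problem I satisfy* (D) *with exponent θ, and put $\vartheta=\max\{\theta,2\}$. Assume that*

(C1) *$\delta_n\to0$, $\sum_n\lambda_n\delta_n=\infty$ and $|\delta_{n+1}-\delta_n|=o(\lambda_n\delta_n^2)$;*

(C2) *$\varepsilon_n^2=o(\lambda_n\delta_n)$ and $\lambda_n=o(\varepsilon_n\delta_n^{\vartheta})$.*

*Then, for every $x_0\in C$, the sequence generated by Algorithm I converges strongly to $x^*$.*

*Proof.* Put $\omega_n=\lambda_n\delta_n$. By (C2), $\lambda_n^2=o(\varepsilon_n^2)=o(\omega_n)$. Hence $\lambda_n=o(\delta_n)$ and $\omega_n\to0$.

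Fix $a\in(0,1)$. Below, $K$ denotes constants independent of $n$ and $a$, while the meaning of "large $n$" may depend on $a$. With $w$ as in (D), define
$$u_n=u_{\delta_n},\qquad v_n=u_n+a\delta_n(w-u_n)\in\Omega,$$
$$D_n=\|x_n-v_n\|,\qquad\tilde d_n=\frac{d_n}{1+\|x_n-w\|}.$$
By Lemma 2, $\{u_n\}$ and $\{v_n\}$ are bounded uniformly in $a$, and $v_n\to x^*$.

*Step 1 (the normalized term).* By Lemma 1 and (D),
$$\langle e_n,x_n-v_n\rangle=(1-a\delta_n)\langle e_n,x_n-u_n\rangle+a\delta_n\langle e_n,x_n-w\rangle\ge ka\delta_n\tilde d_n^{\,\vartheta}.\tag{8}$$

*Step 2 (the two upper levels).* Since $u_n\in\mathrm{VI}(G_n,\Omega)$,
$$\langle G_nu_n,x_n-u_n\rangle\ge\langle G_nu_n,x_n-P_\Omega x_n\rangle\ge-\|G_nu_n\|d_n.\tag{9}$$
Also $d_n\le K\tilde d_n(1+D_n)$ and $\|u_n-v_n\|\le Ka\delta_n$. Strong monotonicity and Lipschitz continuity therefore give
$$\begin{aligned}\langle G_nx_n,x_n-v_n\rangle&\ge m\delta_nD_n^2+\langle G_nv_n-G_nu_n,x_n-v_n\rangle+\langle G_nu_n,x_n-v_n\rangle\\&\ge m\delta_nD_n^2-Ka\delta_n(1+D_n)-K_1\tilde d_n(1+D_n),\end{aligned}\tag{10}$$
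where $K_1$ is independent of $n$ and $a$.

*Step 3 (absorbing the infeasibility).* We claim that for large $n$,
$$K_1\lambda_n\tilde d_n(1+D_n)\le k\varepsilon_na\delta_n\tilde d_n^{\,\vartheta}+K_1a\omega_n(1+D_n)^2.\tag{11}$$
This is immediate if $\tilde d_n\le a\delta_n(1+D_n)$. Otherwise $1+D_n<\tilde d_n/(a\delta_n)$ and $\tilde d_n>a\delta_n$. Since $\vartheta\ge2$, the left side of (11) is then at most
$$\frac{K_1\lambda_n\tilde d_n^{\,2}}{a\delta_n}\le K_1\lambda_n(a\delta_n)^{1-\vartheta}\tilde d_n^{\,\vartheta}.$$
By (C2), $K_1\lambda_n\le k\varepsilon_n(a\delta_n)^\vartheta$ for large $n$. This proves (11).

*Step 4 ($x_n\to x^*$).* Insert (8), (10) and (11) into (7), and recall that $\varepsilon_n^2+\lambda_n^2=o(\omega_n)$. For large $n$,
$$\|x_{n+1}-v_n\|^2\le(1-2m\omega_n)D_n^2+Ka\omega_n(1+D_n^2).$$
By Lemma 2 and (C1), for large $n$,
$$\|v_{n+1}-v_n\|\le K|\delta_{n+1}-\delta_n|/\delta_n\le a\omega_n.$$
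Using $(X+t)^2\le(1+t)X^2+t+t^2$ with $t=a\omega_n$, we obtain
$$D_{n+1}^2\le(1-2m\omega_n+K_2a\omega_n)D_n^2+K_2a\omega_n,$$
where $K_2$ is independent of $n$ and $a$. If $a\le m/K_2$, then for large $n$
$$\big(D_{n+1}^2-K_2a/m\big)^+\le(1-m\omega_n)\big(D_n^2-K_2a/m\big)^+.$$
Since $\sum\omega_n=\infty$ and $v_n\to x^*$, it follows that $\limsup_n\|x_n-x^*\|^2\le K_2a/m$. The sequence $\{x_n\}$ does not depend on $a$, so letting $a\to0$ completes the proof. ∎

The parameters can be chosen without knowing θ, or which case of Proposition 5 applies.

**Corollary 7.** *Take*
$$\lambda_n=(n+3)^{-3/4},\qquad\varepsilon_n=(n+3)^{-1/2},\qquad\delta_n=1/\log(n+3).$$
*Then Algorithm I converges strongly to $x^*$ for every instance of Problem I satisfying* (D) *with some exponent. This includes:*

(a) *every problem covered by* [1, Theorem 14];

(b) *every instance with $\operatorname{int}\Omega\ne\emptyset$;*

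(c) *every instance in $\mathbb R^d$ with $C$ polyhedral, $A$ affine and $\Gamma\cap\operatorname{int}\operatorname{Fix}(T)\ne\emptyset$.*

*Proof.* The sequences satisfy (C1) and (C2) for every ϑ. Parts (a) and (b) follow from Proposition 5(iv) and (i).

In case (c), there are $c,\epsilon>0$ such that $d(x,\Gamma)\le c\,r_A(x)$ whenever $x\in C$ and $r_A(x)\le\epsilon$; see [19]. Thus $r_A$ is an error bound of order 1 for Γ, and Proposition 5(ii) applies. ∎

For example, let $A=0$ and $T=\sum_ic_iT_i$, where $c_i>0$, $\sum c_i=1$, and the $T_i:C\to C$ are nonexpansive with a common ball of fixed points. Part (b) applies however fast the weights decrease. The next theorem shows that such examples defeat the earlier method.

**Theorem 8.** *Let $C=[-2,2]^2$, $A=0$, $F=I$, $\mu=\gamma=1$, $V=0$ and $S(\xi,y)=(\xi,-2)$. Suppose that a method assigns to each nonexpansive $T:C\to C$ a sequence $\{X_n(T)\}\subset\mathbb R^2$, and that each $X_n$ is continuous in $T$ for the uniform norm. Then there is a nonexpansive $T$ with*
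$$\operatorname{Fix}(T)\supset[-1,1]\times[0,1]$$
*for which $\{X_n(T)\}$ does not converge to a point of Ξ.*

*Proof.* Suppose not. For $j\ge1$ put
$$\Omega_j=\{(\xi,y):|\xi|\le1,\ -4^{-j}(2+(-1)^j\xi)\le y\le1\}.$$
These sets decrease to $[-1,1]\times[0,1]$. Given $c_i>0$ with $\sum c_i\le1$, define
$$T_j=I-\sum_{i\le j}c_i(I-P_{\Omega_i}),\qquad T=I-\sum_{i\ge1}c_i(I-P_{\Omega_i}).$$
These are nonexpansive self-mappings of $C$. Since $0\in\Omega_i$, we have $\langle x-P_{\Omega_i}x,x\rangle\ge d(x,\Omega_i)^2$. Hence $\operatorname{Fix}(T_j)=\Omega_j$ and $\operatorname{Fix}(T)=[-1,1]\times[0,1]$.

Here $G(\xi,y)=(0,y+2)$. For $T_j$, the set Ξ therefore consists of the lowest vertex of $\Omega_j$, whose first coordinate is $(-1)^j$.

Start with $c_1=1/2$ and $n_0=0$. Having chosen $c_1,\dots,c_j$, take $n_j>n_{j-1}$ such that the first coordinate of $X_{n_j}(T_j)$ is within $1/4$ of $(-1)^j$. By continuity, there is $b_j>0$ such that
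$$\sum_{i>j}c_i\le b_j\quad\Longrightarrow\quad\|X_{n_j}(T)-X_{n_j}(T_j)\|\le1/4.$$
Put $c_{j+1}=2^{-j-1}\min\{1,b_1,\dots,b_j\}$.

For the resulting $T$, the first coordinate of $X_{n_j}(T)$ is within $1/2$ of $(-1)^j$ for every $j$. Thus $\{X_n(T)\}$ diverges, a contradiction. ∎

Theorem 8 applies to the method of [1] with any prescribed parameters. More generally, it applies whenever each iterate is formed from finitely many evaluations of $T$ by prescribed continuous operations.

Next we give a rate under the Slater condition. Its additional hypothesis,
$$\|u_\delta-x^*\|\le K_*\delta^s\qquad(0<\delta\le1),\tag{12}$$
depends on $T$ and $A$ only through the set Ω.

For instance, (12) holds with $s=1/2$ if $\langle Gx,x-P_\Xi x\rangle\ge k\,d(x,\Xi)^2$ on Ω. Indeed, testing the inequality for $u_\delta$ with $P_\Xi u_\delta$ gives $d(u_\delta,\Xi)=O(\delta)$, and the right side of (6) is at most $\|Qx^*\|\,d(u_\delta,\Xi)$.

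**Theorem 9.** *In Problem I, let $C$ have diameter at most $R$, let $B(w,r)\subset\Omega$, and let $\|Gx\|,\|Qx\|\le M$ on $C$. Assume* (12) *with $s>0$. Put $b=1/(2s+2)$, fix $c\ge4MR/r$, and for $2^j\le n+1<2^{j+1}$ take*
$$\delta_n=2^{-bj},\qquad\lambda_n=2^{(b-1)j}/m,\qquad\varepsilon_n=c\lambda_n.$$
*Then*
$$\|x_n-x^*\|\le K(n+1)^{-s/(2s+2)}\qquad(n\ge0).$$
*Moreover, from some index $n_*$ on, any $N$ consecutive iterates include a point of Ω. The constants $K,N,n_*$ depend only on $s,K_*,c,R,r,M,m,\mu\kappa,\gamma,\beta$.*

*Proof.* The last term of (7) is at most $K_3\lambda_n^2$, where $K_3=K_0(c^2+R^2+M^2)$. Put
$$p=cr\ge4MR,\qquad\Lambda=\max\{M/R,\,2K_3/p\}.$$
Choose an integer $N>16\Lambda R^2/p$, and then $l_0\ge N$ with $\Lambda\lambda_{l_0}\le1$. The sequence $\{\lambda_n\}$ is nonincreasing and not summable, and $\lambda_i\ge\lambda_l/2$ for $l\le i\le2l$.

*Step 1 (the iterates reach Ω).* If $i\ge l_0$ and $x_i\notin\Omega$, then (5) and (7) give
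$$\|x_{i+1}-w\|^2\le\|x_i-w\|^2-(2p-2MR-K_3\lambda_i)\lambda_i\le\|x_i-w\|^2-p\lambda_i.$$
So $x_l\in\Omega$ for some $l\in[l_0,n_*]$, where $n_*$ depends only on the listed constants.

*Step 2 (excursions from Ω are short).* Let $l\ge l_0$ and $x_l\in\Omega$. Then $z_l=x_l$ and $e_l=0$, so $\|x_{l+1}-x_l\|\le M\lambda_l$. Put
$$a=\Lambda\lambda_l\le1,\qquad v=x_l+a(w-x_l).$$
By convexity $B(v,ar)\subset\Omega$. Also $\|x_{l+1}-v\|\le2aR$.

If $i>l$, $x_i\notin\Omega$ and $\|x_i-v\|\le2aR$, then (5) and (7) give
$$\begin{aligned}\|x_{i+1}-v\|^2&\le\|x_i-v\|^2-(2pa-4MRa-K_3\lambda_i)\lambda_i\\&\le\|x_i-v\|^2-\tfrac12pa\lambda_i.\end{aligned}$$
Thus the iterates stay within $2aR$ of $v$ until they return to Ω. If $x_{l+1},\dots,x_{l+N}$ all lay outside Ω, the total decrease would be at least $pNa^2/(4\Lambda)>4a^2R^2$, which is impossible.

This proves the assertion about $N$, and shows that $d_i\le4\Lambda R\lambda_i$ for $i\ge n_*$. Since $d_i\le R$, we have $d_i\le K\lambda_i$ for all $i$.

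*Step 3 (the rate).* Put $n_j=2^j-1$ and $q=bs=\frac12-b$. For $j\ge1$, let $u=u_\delta$ with $\delta=2^{-bj}$. By (7), (9), Lemma 1 and Step 2,
$$\|x_{n+1}-u\|^2\le(1-2^{1-j})\|x_n-u\|^2+K2^{(2b-2)j},\qquad n_j\le n<n_{j+1}.$$
Iterating this inequality and using $\|u-x^*\|\le K_*2^{-qj}$, we get
$$\|x_n-x^*\|\le(1-2^{1-j})^{(n-n_j)/2}\|x_{n_j}-x^*\|+K2^{-qj},\qquad n_j<n\le n_{j+1}.$$
At $n=n_{j+1}$, the first factor is at most $\exp(-1)<2^{-q}$. Hence $\|x_{n_j}-x^*\|\le K2^{-qj}$ for all $j$, and the same inequality gives the bound for the remaining indices. ∎

Each iteration evaluates $T$ at most twice. The last theorem shows that, for $s\le1$, the order in Theorem 9 cannot be improved.

**Theorem 10.** *Let $0<s\le1$, $n\ge1$, $\mathcal H=\mathbb R\times\ell^2$ and*
$$C=[-2,2]\times\{y:\|y\|\le2\}.$$
*Consider a deterministic method that knows all data except $T$, evaluates $T$ at $n$ points of $C$, and returns a point $\hat x$. There is an instance of Problem I, with $T$ nonexpansive, that satisfies the hypotheses of Theorem 9 with $R=6$, $r=1/2$, $M=4$, $K_*=2$, $m=\mu=\kappa=\gamma=1$, and for which*
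$$\|\hat x-x^*\|\ge\tfrac18n^{-s/(2s+2)}.$$

*Proof.* Put $b=1/(2s+2)$, $q=bs=\frac12-b$ and $J=2n$, and let
$$\chi=J^{-b},\qquad\xi_0=\frac1{1+\chi J},\qquad\epsilon=\frac{\xi_0}{2J}.$$
Take $A=0$, $F=I$, $\mu=\gamma=1$, $V=0$ and $S(\xi,y)=(1,(1-\chi)y)$. Then $Q=I$ and $G(\xi,y)=(\xi-1,\chi y)$.

For orthonormal vectors $v_1,\dots,v_J\in\ell^2$, to be chosen below, define
$$g_i(\xi,y)=\xi+\langle v_i,y\rangle-i\epsilon,\qquad f_i=\max\{0,g_1,\dots,g_i\},$$
$$T_ix=\operatorname*{argmin}_{z\in C}\Big\{\frac\epsilon4f_i(z)+\frac12\|z-x\|^2\Big\},\qquad T=T_J.$$
The proximal mapping $T$ is nonexpansive, and $\Omega=\{x\in C:f_J(x)=0\}$ contains $B((-1,0),1/2)$.

*Step 1 (choice of the vectors).* At the $i$th query $x^i$, choose $v_i$ orthogonal to its predecessors and to the second components of $x^1,\dots,x^i$. Answer with $T_ix^i$. After the last query, choose $v_{n+1},\dots,v_J$ orthogonal also to the second components of all queries and of $\hat x$.

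Since $f_i$ is $\sqrt2$-Lipschitzian, comparison with $z=x^i$ gives $\|T_ix^i-x^i\|\le\epsilon/\sqrt2$. For $l>i$, the function $g_l-g_i$ is $\sqrt2$-Lipschitzian and is at most $-\epsilon$ at $x^i$. Thus $f_J=f_i$ at $T_ix^i$. As $f_J\ge f_i$ everywhere, $Tx^i=T_ix^i$. All answers are therefore those of $T$.

*Step 2 (the solution).* The set Ξ consists of the minimizer of $(\xi-1)^2+\chi\|y\|^2$ on Ω. First ignore the constraint $C$. For fixed ξ, the best choice is $y=-\sum_i(\xi-i\epsilon)^+v_i$. Minimization in ξ then gives
$$\xi^*=\xi_0\Big(1+\chi\epsilon\sum_{i=1}^Ji\Big)\in\big[\xi_0,\tfrac32\xi_0\big],\qquad y^*=-\sum_{i=1}^J(\xi^*-i\epsilon)v_i,$$
where $\xi^*-i\epsilon\ge\xi_0/2$ for all $i$. Since $\frac12J^{b-1}\le\xi_0\le J^{b-1}$,
$$\|(\xi^*,y^*)\|\le\tfrac32\xi_0\sqrt{J+1}\le2J^{-q}=2\chi^s.$$
This point belongs to $C$, and hence equals $x^*$.

*Step 3 (verification of (12) and the error).* The mapping $G_\delta$ is strongly monotone with modulus $(1-\delta)\chi+\delta\ge\max\{\chi,\delta\}$. The inequalities defining $u_\delta$ and $x^*$ therefore give
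$$\|u_\delta-x^*\|\le\frac{\delta\|x^*\|}{\max\{\chi,\delta\}}\le2\chi^s\min\{1,\delta/\chi\}\le2\delta^s.$$
Finally, the second component of $\hat x$ is orthogonal to $v_{n+1},\dots,v_J$. Hence
$$\|\hat x-x^*\|\ge\frac{\sqrt n\,\xi_0}2\ge\frac{(2n)^{-q}}{4\sqrt2}\ge\frac18n^{-q}.\qquad∎$$
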